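# Optimal rates for marginalization from simulation draws and their derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

A sampler that produces posterior draws usually also computes the unnormalized density, and often its gradient, at each draw. We determine what this by-product is worth for estimating a marginal density. Consider a $k$-dimensional marginal of a positive, $s$-smooth density on a torus of dimension $k+d$. From $n$ independent draws, with the derivatives of order at most $r<s$ at each, the minimax integrated squared error is $n^{-\nu}$ up to logarithmic factors, where

$$\nu=\frac{2s}{k+d}\left(1+\frac{d}{2s+(k-2r)_+}\right).$$

The upper bound also holds for uniformly ergodic reversible Markov chains. When $d\ge 2r+3$, the bounds match up to constants and no adaptive reweighting of the marginal improves the rate. For $s>1$ and marginals of dimension one or two, gradients at the draws match every method that uses $n$ draws and $n$ freely chosen evaluations, up to a logarithm in dimension two. We also find the minimax error from draws and gradients, up to constants, when the integrated variables are arbitrary and only the Fisher information and the smoothness of the marginal are bounded.

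## 1. Introduction

Marginal posterior densities are a standard output of Bayesian computation. Write the parameters as $(\lambda,\boldsymbol\theta)$, with $\lambda$ of dimension $k$ and $\boldsymbol\theta$ of dimension $d$, and let $q$ be the unnormalized joint density. Yao, Cademartori, Vehtari, and Gelman (2025) propose estimating the marginal of a scalar $\lambda$ from one evaluation of $\partial_\lambda\log q$ per joint draw, while adaptively reweighting that marginal. They are motivated by the Monte Carlo error of the usual estimates when $d$ is large, and they prove that their estimator is nearly consistent. Their proposal raises two questions:

1. How accurately can any method recover a marginal from draws and the derivatives computed at them, and how does the answer depend on $k$ and $d$?

2. Can one do better by controlling the marginal of $\lambda$, or by evaluating $q$ away from the draws?

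We study these questions for positive, $s$-smooth densities on a torus of dimension $D=k+d$. Given $n$ independent draws and their derivatives up to order $r<s$, the optimal squared error is $n^{-\nu_r}$ up to logarithms, where

$$\nu_r=\frac kD\cdot\frac{2s}{k}+\frac dD\cdot\frac{2s}{2s+(k-2r)_+}. \tag{1}$$

This is a weighted mean of two familiar exponents. The first belongs to noiseless interpolation in dimension $k$. The second belongs to density estimation in dimension $(k-2r)_+$. Each order of derivative thus removes two dimensions from the statistical part of the problem, until none is left.

Gradients therefore suffice for $k\le2$. Further evaluations of $q$, comparable in number to the draws, gain at most a constant for $k=1$ and a logarithm for $k=2$. For $k\ge3$ and $s>2$, they gain a power of $n$. Marginal control does not change the rate when $d\ge2r+3$.

The main difficulty is the lower bound. The observed derivatives are exact, and every feature of the marginal is crossed by many draws, so an error cannot simply be hidden between them. We show that variation in $\boldsymbol\theta$ can absorb a change in the marginal while leaving every observed number unchanged. This has to work even for nearly coincident draws, which reveal derivatives of higher order.

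### 1.1. Previous work

Three limiting cases of (1) are classical. For $r=0$ and $d\to\infty$ it gives the density estimation exponent $2s/(2s+k)$ (Tsybakov, 2009). For $d=0$ it gives the interpolation exponent, which random points attain (Krieg and Sonnleitner, 2024). For $k=0$ it gives the exponent $1+2s/d$ of randomized integration (Bakhvalov, 1959).

The closest complexity result is that of Heinrich and Sindambiwe (1999). They study parametric integration with freely chosen evaluation points. For $s>k/2$ they obtain squared error $n^{-(2s+d)/D}$, in the supremum norm and up to logarithms. Our benchmark in Theorem 2(a) is a version of their lower bound that also allows draws from the target. Their result does not cover evaluations restricted to the draws.

Estimating a density through its derivative is an old idea. It underlies path sampling (Gelman and Meng, 1998), estimators based on Malliavin calculus (Kohatsu-Higa and Pettersson, 2002; Kohatsu-Higa and Yasuda, 2009), force sampling (Borgis et al., 2013; Rotenberg, 2020), and the sensitivity estimator of Laub et al. (2019). Hall and Yatchew (2007) showed that derivative data can lower the effective dimension in regression with observation noise. Recent finite-sample analyses treat finitely many normalizing constants (Micaletto, 2026) and expectations under umbrella sampling (Lee et al., 2026).

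Our estimator combines integration by parts with a fitted control variate, in the tradition of Bakhvalov (1959) and Oates et al. (2017). Our lower bounds use a conditional form of the van Trees inequality (Gill and Levit, 1995). To our knowledge, the rate (1) and the lower bounds in Theorems 2(b) and 3 are new.

### 1.2. Outline

Section 2 sets up the problem and reviews existing estimates. Section 3 introduces our estimator, and Section 4 states the bounds. Section 5 gives two examples and Section 6 discusses limitations. The main proofs are in the appendices.

## 2. Estimates of a marginal density

Let $x=(\lambda,\boldsymbol\theta)\in\mathbb T^k\times\mathbb T^d$, where $\mathbb T=\mathbb R/\mathbb Z$ and $k,d\ge1$. We wish to estimate

$$p(\lambda)=\frac1Z\int q(\lambda,\boldsymbol\theta)\,d\boldsymbol\theta,\qquad Z=\int q(x)\,dx.$$

Distances and frequencies are measured in the maximum norm. For $s>0$, put $s_0=\lceil s\rceil-1$. Let $\|f\|_s$ be the largest supremum norm of a derivative of order at most $s_0$, plus the largest $(s-s_0)$-Hölder seminorm of a derivative of order $s_0$. For a fixed $B\ge2$, define

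$$\mathcal Q=\{q:\ \|q\|_s\le B,\ q\ge1/B\}.$$

The loss is $\|\hat p-p\|_2^2$. Since $B^{-2}\le p\le B^2$, we may clip estimates to that interval. The loss is then equivalent to the integrated squared error of $\log p$.

Fix an integer $0\le r<s$. The *$r$-jet* of $q$ at a point is the list of its partial derivatives of order at most $r$, including its value. It carries the same information as the $r$-jet of $\log q$. Random walk Metropolis supplies $r=0$, and Hamiltonian Monte Carlo supplies $r=1$.

**Smoothing.** Let $e_\xi(\lambda)=\exp(-2\pi\mathrm i\,\xi\cdot\lambda)$ for $\xi\in\mathbb Z^k$. The Fourier coefficients of $p$ are

$$p_\xi=\mathrm E\,e_\xi(\lambda). \tag{2}$$

Averaging over independent draws estimates each with variance at most $1/n$. Truncating the series gives the usual error $n^{-2s/(2s+k)}$.

**Rao-Blackwellization.** Averaging the conditional densities $p(\lambda\mid\boldsymbol\theta_i)$ gives an unbiased estimate (Gelfand and Smith, 1990). It uses the whole function $q(\cdot,\boldsymbol\theta_i)$ for each draw.

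**Path sampling.** Let $U=\nabla_\lambda\log q$. In Fourier coordinates, the path sampling identity $\nabla\log p(\lambda)=\mathrm E(U\mid\lambda)$ reads

$$p_\xi=\frac{\mathrm E\left(U_j\,e_\xi(\lambda)\right)}{2\pi\mathrm i\,\xi_j},\qquad \xi_j\ne0. \tag{3}$$

With $|\xi_j|=|\xi|$, the resulting average has variance at most $\mathrm E\|U\|^2/(n|\xi|^2)$. Thus (3) is preferable at high frequencies, and (2) at low ones.

**Marginal control.** In a *controlled scheme*, step $t$ selects a nonzero finite measure $w_t$ on $\mathbb T^k$, using the earlier observations and independent randomness. It then receives a fresh draw $X_t$ from the distribution proportional to

$$q(\lambda,\boldsymbol\theta)\,w_t(d\lambda)\,d\boldsymbol\theta,$$

together with the $r$-jet of $q$ at $X_t$. Lebesgue measure gives independent draws from the target, and a point mass gives a conditional draw. With exact draws, umbrella sampling and the adaptive iteration of Yao et al. (2025) are also controlled schemes.

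## 3. Residual path sampling

Using (2) and (3) directly wastes the values of $q$, which determine $q$ accurately down to the spacing $h=n^{-1/D}$ of the draws. We therefore fit a surrogate $\tilde q$ to one block of draws and apply both identities to the residual $g=q-\tilde q$ on another.

Let $\tilde p$ be the normalized marginal of $\tilde q$, and put $\delta_\xi=Z^{-1}\int g\,e_\xi\,dx$. Since $\int\tilde q=Z(1-\delta_0)$,

$$p_\xi=(1-\delta_0)\,\tilde p_\xi+\delta_\xi. \tag{4}$$

Let $j$ be the first index with $|\xi_j|=|\xi|$. Integrating by parts $r$ times gives two expressions for $\delta_\xi$, the second for $\xi\neq0$:

$$\delta_\xi=\mathrm E\left(\frac gq\,e_\xi\right)=\frac1{(2\pi\mathrm i\,\xi_j)^r}\,\mathrm E\left(\frac{\partial_{\lambda_j}^r g}{q}\,e_\xi\right). \tag{5}$$

The two integrands have typical sizes $h^s$ and $h^{s-r}$, so we switch between them at frequency $1/h$.

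**Algorithm 1: Residual path sampling**

*Input:* draws $X_1,\dots,X_n$ and their $r$-jets. *Output:* an estimate $\hat p$.

1. Set $N=\lfloor n/4\rfloor$, $h=n^{-1/D}$, and $K=n^{\nu_r/(2s)}$.
2. Choose $\tilde q\in\mathcal Q$ that equals $q$ at $X_{N+1},\dots,X_{2N}$.
3. For $|\xi|\le K$, estimate $\delta_\xi$ by an average over $X_{3N+1},\dots,X_{4N}$. Use the first form of (5) if $|\xi|\le1/h$ and the second otherwise.
4. Substitute into (4), sum the Fourier series over $|\xi|\le K$, and clip to $[B^{-2},B^2]$.

The choice in step 2 exists because $q$ itself qualifies. It can be made measurably because $\mathcal Q$ is compact in $C^r$.

## 4. Error bounds and optimality

Define

$$\psi_n=\begin{cases}n^{-\nu_r}\log n,&k=2r,\\ n^{-\nu_r},&k\ne2r.\end{cases}$$

Note that $\nu_r=(2s+d)/D$ whenever $k\le2r$.

**Theorem 1.** *Let $0\le r<s$, and let $\hat p$ be the output of Algorithm 1. Assume that:*

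1. *$q\in\mathcal Q$.*
2. *The draws come from a Markov chain that is reversible with respect to $q/Z$.*
3. *From every starting point, the chain is within $1/4$ of stationarity in total variation after $t_{\mathrm{mix}}$ steps.*

*Then, for every initial distribution and every $n\ge8$,*

$$\mathrm E\|\hat p-p\|_2^2\le C\psi_n,$$

*where $C$ depends only on $k,d,s,B$, and $t_{\mathrm{mix}}$. Independent draws are included, with $t_{\mathrm{mix}}=1$.*

**Theorem 2.** *Let $0\le r<s$. For an estimator based on $n$ steps of a controlled scheme, let $\mathcal R=\sup_{q\in\mathcal Q}\mathrm E\|\hat p-p\|_2^2$. The following hold for $n\ge n_0$, with $c,C,n_0>0$ depending only on $k,d,s$.*

*(a) We have $\mathcal R\ge c\,n^{-(2s+d)/D}$. This remains true if the estimator may evaluate $q$ at $n$ further adaptively chosen points, and sees all existing derivatives at all $2n$ points.*

*(b) Suppose $k\ge2r$. Put $d'=D$ for independent draws from $q/Z$, and $d'=d$ for a general controlled scheme. If $d'\ge2r+3$, then $\mathcal R\ge c\,\psi_n$. If $d'=2r+2$, then $\mathcal R\ge c\,\psi_n/(\log n)^C$.*

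**Corollary 1.** *For independent draws, the minimax error over $\mathcal Q$ is $n^{-\nu_r}$ up to logarithmic factors. It is of exact order $\psi_n$ except possibly when $(k,d)$ is $(2r,1)$, $(2r,2)$, or $(2r+1,1)$. If $d\ge2r+3$, the minimax error over all controlled schemes is also of exact order $\psi_n$.*

*Proof.* Use Theorem 2(a) when $k<2r$ and Theorem 2(b) when $k\ge2r$. The only case omitted is $(k,d)=(2r,1)$, where (a) is within a factor $\log n$ of Theorem 1. □

**Corollary 2.** *Let $s>1$. Compare independent draws and their gradients with methods that use $n$ controlled draws and $n$ freely chosen evaluations. In minimax error over $\mathcal Q$, the latter gain at most a constant factor if $k=1$, and at most a factor of order $\log n$ if $k=2$. If $k\ge3$ and $s>2$, they gain a power of $n$.*

*Proof.* The first two claims follow from Theorems 1 and 2(a). For the last, run Algorithm 1 with $r=2$ on $\lfloor n/(2k)\rfloor$ draws, replacing each $\partial^2_{\lambda_j}q$ by a central second difference. This takes $2k$ extra values per draw. The differences converge uniformly over $\mathcal Q$ as the step tends to zero, so a small enough step preserves the bound of Theorem 1. Finally, $\nu_2>\nu_1$ when $k\ge3$. □

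**Remarks**

1. We have $\nu_1>\nu_0$ for all $k,d\ge1$ and $s>1$. With independent draws, gradients always improve on density values by a power of $n$. This effect is absent from (1) at $d=0$ and at $k=0$, so it is specific to marginalization.

2. Theorem 2(b) concerns fresh draws. It is not claimed for arbitrary Markov chains, whose very short steps could supply finite differences.

The constants above depend on $d$. Our last result has constants that do not. Let $\boldsymbol\theta$ range over an arbitrary $\sigma$-finite measure space. For $s>1$ and $I\ge1$, let $\mathcal P(I)$ be the class of unnormalized densities $q\ge0$, on any such space, that are continuously differentiable in $\lambda\in\mathbb T^k$ and satisfy

$$\mathrm E\|\nabla_\lambda\log q\|^2\le I,\qquad \|p\|_s\le2.$$

No lower bound on $q$ or $p$ is required. Put $\sigma_j^2=\min(1,I4^{-j})$, let $J\geq0$ be the largest integer with $2^{J(2s+k)}\sigma_J^2\le n$, and define

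$$\Phi(n,I)=\frac1n\sum_{j=0}^J2^{jk}\sigma_j^2.$$

**Theorem 3.** *Let $s>1$, $I\ge1$, and $n\ge1$. The constants below depend only on $k$ and $s$.*

*(a) Suppose $q\in\mathcal P(I)$ and the draws form a stationary reversible chain with spectral gap $\gamma\in(0,1]$. Estimate $p_\xi$ for $|\xi|\le2^J$, using (2) if $|\xi|\le\sqrt I$ and (3) otherwise. The resulting Fourier sum has expected loss at most $C\,\Phi(n,I)/\gamma$.*

*(b) Every estimator based on $n$ independent draws, with $q$ and $\nabla_\lambda q$ at each, has worst-case expected loss at least $c\,\Phi(n,I)$ over $\mathcal P(I)$.*

*(c) If the estimator also sees the whole function $q(\cdot,\boldsymbol\theta_i)$ for each draw, its worst-case expected loss is still at least $c\min\left(n^{-2s/(2s+k)},\,I^{k/2}/n\right)$.*

If $n\le I^{s+k/2}$, then $\Phi\asymp n^{-2s/(2s+k)}$. In that range neither gradients nor Rao-Blackwellization improve the worst-case order of plain smoothing. For larger $n$,

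$$\Phi(n,I)\asymp\begin{cases}\sqrt I/n,&k=1,\\ (I/n)\log\left(en/I^{s+1}\right),&k=2,\\ (I/n)^{2s/(2s+k-2)},&k\ge3.\end{cases}$$

For $k=1$, parts (a) and (c) agree. In the minimax sense, one derivative per draw is then as useful as the entire conditional density.

## 5. Examples

### 5.1. Twice-smooth densities: Comparing exponents

The table gives the exponent of the squared error for $s=2$, ignoring logarithms.

| Information at the draws | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| Values, $d=10$ | 1.09 | 0.89 | 0.75 | 0.64 |
| Values and gradients, $d=10$ | 1.27 | 1.17 | 0.92 | 0.76 |
| Values, $d\to\infty$ | 0.80 | 0.67 | 0.57 | 0.50 |
| Values and gradients, $d\to\infty$ | 1 | 1 | 0.80 | 0.67 |

The third row is also the exponent of a kernel density estimate, which does not use $q$ at all.

### 5.2. A hierarchical model: Dependence on the number of groups

Let $\lambda$ be uniform on $\mathbb T$. Given $\lambda$, let $\theta_1,\dots,\theta_d$ be independent with density $f(\theta-\lambda)$, where $f$ is smooth and positive with Fisher information $I_f>0$. Then $\mathrm{Var}(U\mid\lambda)=dI_f$.

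Take $n$ independent draws. Between two sampled values $\lambda'<\lambda''$, the one-shot estimate of $\log p(\lambda'')-\log p(\lambda')$ in Yao et al. (2025) is a weighted sum of scores, with weights adding to $\lambda''-\lambda'$. By the Cauchy–Schwarz inequality, its variance given the sampled $\lambda$ values is at least $dI_f(\lambda''-\lambda')^2/n$.

The estimator of Theorem 3(a) has integrated squared error $O(\sqrt d/n)$, and so does its logarithm after clipping to $[1/2,2]$. The gain comes from using the locations of the draws at low frequencies.

## 6. Discussion

### 6.1. The role of marginal control

Theorem 2 concerns rates in $n$ for densities bounded away from zero. It does not diminish the use of control to reach regions of very low probability, where the gain lies in a potentially enormous constant.

The cases with $k\ge2r$ and small $d$ are not completely settled. There, a controlled scheme can produce nearly coincident draws often enough to defeat our proof, and we do not know whether it can improve the exponent. For independent draws, only the logarithmic factors in the three cases of Corollary 1 remain open.

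### 6.2. Dimension limitations

All three theorems take $\lambda$ on a torus and use squared $L^2$ loss. We have not treated unbounded parameters, the supremum norm, or unknown smoothness. We count draws and evaluations, and do not count the arithmetic needed to fit and integrate the surrogate. When $d$ is large, that step is expensive and gains little, and Theorem 3 is the relevant result. We have not tested the estimators numerically.

### 6.3. General recommendations

For marginals of dimension one or two, the results support saving the gradients that the sampler already computes. They should be used at short scales, with the locations of the draws used at long scales. For smooth marginals of higher dimension, higher derivatives in $\lambda$ continue to improve the rate up to order $\lceil k/2\rceil$.

## Appendix A. Proof of Theorem 1

Throughout the appendices, $c$ and $C$ denote positive constants that may change from line to line.

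### A.1. Reduction to independent stationary blocks

Let $P$ be the transition kernel and $\pi=q/Z$. After $t$ steps, the distance to stationarity is at most $2^{-\lfloor t/t_{\mathrm{mix}}\rfloor}$. The two blocks used by the algorithm are therefore within $2^{1-\lfloor N/t_{\mathrm{mix}}\rfloor}$, in total variation, of two independent stationary blocks. The loss is bounded by $B^4$, so we may assume that they are independent and stationary.

The same mixing bound, applied to $\langle f,P^{2t}f\rangle_\pi$ for bounded centered $f$, confines the spectral measure of $f$ to $[-(1-\gamma),1-\gamma]$, where $\gamma=1-2^{-1/t_{\mathrm{mix}}}$. Thus $P$ has norm at most $1-\gamma$ on centered functions. For a stationary block of length $N$, this gives

$$\mathrm{Var}\left(\frac1N\sum_t f(X_t)\right)\le\frac{2\,\mathrm E_\pi|f|^2}{\gamma N},\qquad \Pr(\text{no draw lies in }A)\le(1-\gamma\pi(A))^{N-1}. \tag{6}$$

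The first inequality follows by summing covariances. The second follows because, for $f$ vanishing on $A$,

$$|\langle f,Pf\rangle_\pi|\le(1-\gamma)\|f\|_\pi^2+\gamma(\mathrm E_\pi f)^2\le(1-\gamma\pi(A))\|f\|_\pi^2.$$

### A.2. Accuracy of the surrogate

The next lemma follows the scattered zeros argument of Narcowich et al. (2005), localized as in Krieg and Sonnleitner (2024).

**Lemma 1.** *For every $x$ and every derivative $\partial^\alpha$ of order $a\le s_0$, we have $\mathrm E|\partial^\alpha g(x)|^2\le Ch^{2(s-a)}$.*

*Proof.* By equivalence of norms, there is an integer $M$ with the following property. If a set meets all $M^D$ congruent subcubes of a cube, then the supremum over the cube of any polynomial of degree at most $s_0$ is, in absolute value, at most twice its supremum over the set.

Let $R$ be the smallest of the numbers $2^jh\le1/2$, $j\ge0$, for which the first block meets all subcubes of the cube of side $R$ centered at $x$. Put $R=1$ if there is none. By (6), $\Pr(R>2^jh)\le M^D\exp(-c2^{jD})$ whenever $2^jh\le1/2$. Hence $\mathrm ER^{b}\le C_bh^b$ for every $b>0$.

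If $R<1$, the Taylor polynomial of $g$ at $x$ differs from $g$ by at most $CR^s$ on the cube. Since $g$ vanishes at the draws, the polynomial is bounded by $CR^s$ at those in the cube, and hence on the whole cube. Its derivatives of order $a$ at $x$ are then at most $CR^{s-a}$. If $R=1$, the same bound follows from $\|g\|_s\le2B$. □

### A.3. Summing over frequencies

Condition on the first block. By (5), the estimates $\hat\delta_\xi$ are unbiased. Since $\pi/q^2\le B^2$, the first inequality in (6) and Lemma 1 give

$$\mathrm E|\hat\delta_\xi-\delta_\xi|^2\le\frac{Ch^{2s}}n\,\max(1,h|\xi|)^{-2r}.$$

Also $\|\tilde p\|_2\le B^2$, and $\sum_{|\xi|>K}|p_\xi|^2\le CK^{-2s}$ by Jackson's approximation theorem. Clipping does not increase the loss. By (4), Parseval's identity, and $1/n=h^D$,

$$\mathrm E\|\hat p-p\|_2^2\le CK^{-2s}+Ch^{2s+d}\times\begin{cases}1,&k<2r,\\ \log n,&k=2r,\\ (Kh)^{k-2r},&k>2r.\end{cases}$$

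We have $K^{-2s}=n^{-\nu_r}$, which equals $h^{2s+d}$ when $k\le2r$. When $k>2r$, we have $(Kh)^{2s+k-2r}=h^{-d}$, so $h^{2s+d}(Kh)^{k-2r}=K^{-2s}$. □

## Appendix B. Proof of Theorem 2

### B.1. A van Trees inequality along invisible directions

All our priors have finitely many independent coefficients $\omega_c$, each with density proportional to $(1-t^2)^3$ on $(-1,1)$. The second derivative of the negative log density is

$$W(t)=\frac{6(1+t^2)}{(1-t^2)^2}.$$

We use that $W\ge1$ and $\mathrm EW(\omega_c)<\infty$.

Let $q_\omega\ge0$ be affine in $\omega$. Suppose the data $\mathcal D$ arise in finitely many steps. Each step either chooses a point from the past data, or draws one with density $q_\omega/Z_t(\omega)$ relative to a measure chosen from the past data. We require $Z_t>0$ on the closed cube of coefficients. The step then reveals some linear functionals of $q_\omega$ determined by the point, including the value there. Independent randomization is included in $\mathcal D$.

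Call a direction $v=v(\mathcal D)$ *invisible* if moving $\omega$ along $v$ changes none of the revealed functionals.

**Lemma 2.** *Let $v$ be invisible. Let $F$ be continuously differentiable on the closed cube, with $\partial_vF\ge\Delta(\mathcal D)\ge0$ throughout it. Then*

$$\mathrm E\,\mathrm{Var}(F\mid\mathcal D)\ge\frac{(\mathrm E\Delta)^2}{\mathrm E\sum_cv_c^2\,W(\omega_c)}.$$

*Proof.* A draw multiplies the current posterior density by $q_\omega(X_t)/Z_t(\omega)$. Revealing linear functionals restricts that density to an affine subspace. By induction, the posterior lives on the affine subspace consistent with the data. The factors $q_\omega(X_t)$ are constant there, so the posterior density on this subspace is proportional to $e^{-V}$, where

$$V(\omega)=-3\sum_c\log(1-\omega_c^2)+\sum_t\log Z_t(\omega).$$

The direction $v$ is parallel to the subspace. Each $Z_t$ is affine, so $\log Z_t$ is concave and $\partial_v^2V\le\sum_cv_c^2W(\omega_c)$.

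If $v\neq0$, the density vanishes at least cubically at both ends of each segment parallel to $v$. Integration by parts along these segments gives, for any constant $a$,

$$\mathrm E\left((F-a)\,\partial_vV\mid\mathcal D\right)=\mathrm E(\partial_vF\mid\mathcal D),\qquad \mathrm E\left((\partial_vV)^2\mid\mathcal D\right)=\mathrm E(\partial_v^2V\mid\mathcal D).$$

Take $a=\mathrm E(F\mid\mathcal D)$. The Cauchy–Schwarz inequality yields

$$\Delta^2\le\mathrm{Var}(F\mid\mathcal D)\ \mathrm E\Big(\sum_cv_c^2W(\omega_c)\Bigm|\mathcal D\Big),$$

which also holds when $v=0$. Take square roots, average over $\mathcal D$, and apply Cauchy–Schwarz again. □

We apply the lemma to coefficients $F$ of $p$ in an orthonormal system. By Bessel's inequality, $\mathcal R$ is at least the sum of their expected posterior variances.

For the rest of this appendix, $n$ is large, $\epsilon$ is a sufficiently small constant, and $h$ is the power of two in $(n^{-1/D}/8,\,n^{-1/D}/4]$.

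### B.2. Proof of part (a)

Partition $\mathbb T^D$ into $h^{-D}\ge4n$ cubes of side $h$. Choose smooth functions $f_1$ and $f_2$, compactly supported in $(0,1)^k$ and $(0,1)^d$, with $\int f_1=0$, $\|f_1\|_2=1$, and $\int f_2=1$. On cube $c$, let $q$ equal $1$ plus $\epsilon h^s\omega_c$ times the rescaled product $f_1f_2$. Then $q\in\mathcal Q$ and $Z=1$.

For each cube $Q$ of side $h$ in $\mathbb T^k$, let $F_Q$ be the coefficient of $p$ on the $L^2$-normalized copy of $f_1$ in $Q$. Let $N_Q$ count the cubes above $Q$ that have no observed point in their interior. Then $\sum_QN_Q\ge h^{-D}/2$.

Increasing all $N_Q$ of these coefficients at unit speed is invisible, and changes $F_Q$ at speed $\epsilon N_Qh^{s+d+k/2}$. The denominator in Lemma 2 is at most $Ch^{-d}$. Therefore

$$\mathcal R\ge c\,h^{2s+3d+k}\sum_Q(\mathrm EN_Q)^2\ge c\,h^{2s+3d+k}\,h^{k-2D}=c\,h^{2s+d}.\qquad\square$$

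### B.3. The prior for part (b)

Assume $k\ge2r$ and $d'\ge2r+2$. Put $L_n=1$ if $d'>2r+2$, and $L_n=\log n$ otherwise. Define

$$\mu_*=h^{-d/(2s+k-2r)},\qquad \mu_j=2^jh,\qquad \mathcal J=\{j:\mu_*^{1/2}\le\mu_j\le\mu_*\}.$$

The number $\mu_*$ grows as a power of $n$, so $|\mathcal J|\asymp\log n$. Fix an integer $m\ge2s+k+2$ large enough that $n\mu_*^{-m/4}\to0$. Let

$$R=h\mu_*^{-1/4},\qquad h_l=2^{-l}h,$$

and let $l_*$ be the first $l$ with $2h_l\le R$. Then $h_{l_*}>R/4\ge c/n$, and $2^{-j}/R\to0$ uniformly over $j\in\mathcal J$.

We use periodized, compactly supported tensor wavelets (Daubechies, 1992). They give an orthonormal system $\phi_{ju}$ on $\mathbb T^k$, indexed by $j\ge0$ and the $2^{jk}$ grid points $u$ of spacing $2^{-j}$. Each $\phi_{ju}$ has mean zero and is supported within $C2^{-j}$ of $u$. Its derivatives of order $a$ are bounded by $C2^{j(k/2+a)}$, for all $a$ up to any order fixed in advance. We fix the order $\max(s_0+1,(r+1)m)$.

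Let $\chi$ be smooth, supported in $(-1,1)^D$, and equal to one on $[-3/4,3/4]^D$. Put $\chi_\beta(y)=\chi(y)y^\beta$. Our prior is

$$q(x)=1+\sum_{j\in\mathcal J}\sum_u\tau_j\,a_{ju}\,\phi_{ju}(\lambda)+\epsilon\sum_{l=0}^{l_*}2^{-l}h_l^s\sum_{z,\beta}b_{lz\beta}\,\chi_\beta\left(\frac{x-z}{h_l}\right),\qquad \tau_j=\frac{\epsilon h^s}{\sqrt n\,\mu_j^r}. \tag{7}$$

Here $z$ ranges over the grid of spacing $h_l$, and $y^\beta$ over monomials of degree less than $(r+1)m$. The coefficients $\omega=(a,b)$ are distributed as in Section B.1.

Supports have bounded overlap within each level. Level $j$ of the first sum has $\|\cdot\|_s$ norm at most

$$C\tau_j2^{j(s+k/2)}\le C\epsilon\,(\mu_j/\mu_*)^{s+k/2-r}.$$

Level $l$ of the second has norm at most $C\epsilon2^{-l}$. Both bounds sum geometrically. For small $\epsilon$, we have $\|q-1\|_s\le1/2$, so $q\in\mathcal Q$ and $1/2\le q\le3/2$.

### B.4. Controlling nearby draws

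Partition $\mathbb T^k$ into cubes of side $h$. Call a cube *light* if at most $N_0=\lceil2\cdot8^knh^k\rceil$ draws have their $\lambda$ coordinate within $3h$ of it. Each draw is counted by at most $8^k$ cubes, so at least half the cubes are light. Let $\mathcal I$ index the draws whose $\lambda$ coordinate is within $h$ of a light cube.

Let $\mathcal G$ be the event that all pairs of draws are at least $n^{-3}$ apart, and each draw in $\mathcal I$ has fewer than $m$ other draws within distance $R$.

On $\mathcal G$, for $i\in\mathcal I$, let $l_i\le l_*$ be the first level at which fewer than $m$ other draws lie within $2h_{l_i}$ of $X_i$. Let $\mathcal N_i$ index those draws, and let $z_i$ be a nearest grid point to $X_i$ at that level. Define

$$A_i=2^{l_i(s+1)}\prod_{t\in\mathcal N_i}\left(\frac{4h_{l_i}}{|X_t-X_i|}\right)^{r+1},\qquad W_i=\sum_\beta W(b_{l_iz_i\beta}).$$

Both quantities are at least one, and $A_i$ is determined by the data.

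**Lemma 3.** *Uniformly over the schemes considered, $\Pr(\mathcal G)\to1$ and*

$$\mathrm E\Big(1_{\mathcal G}\sum_{i\in\mathcal I}A_i^2W_i\Big)\le CnL_n^m.$$

*Proof.* Fix $\omega$ and a cube $Q$. List the first $N_0$ draws whose $\lambda$ coordinate is within $3h$ of $Q$. If there are fewer, pad the list with independent uniform values of $\boldsymbol\theta$.

Whether a draw is listed is decided by its $\lambda$ coordinate and the past. Given these, its $\boldsymbol\theta$ coordinate has density at most $3$. By successive conditioning, any $t$ fixed entries of the list have $\boldsymbol\theta$ coordinates with joint density at most $3^t$. If $Q$ is light, the list contains each draw within $h$ of $Q$ and all draws within $2h$ of that draw.

Since $N_0h^d\le C$, the probability that a draw in $\mathcal I$ has $m$ others within distance $R$ is at most

$$Ch^{-k}N_0\,(N_0R^d)^m\le Cn\mu_*^{-m/4}\to0.$$

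The probability that any two draws are within $n^{-3}$ is at most $Cn^{2-3d}\to0$. This proves the first claim.

For the second, define the nonincreasing function

$$\kappa_l(\rho)=\left(\frac{4h_l}{\max(\rho,n^{-3})}\right)^{2r+2}1\{\rho\le4h_l\}.$$

It is at least one on $[0,4h_l]$, and

$$\int_{\mathbb R^{d'}}\kappa_l(|y|)\,dy\le Ch_l^{d'}L_n. \tag{8}$$

If $l_i=l\ge1$, at least $m$ other draws lie within $4h_l\le2h$ of $X_i$. We can therefore enlarge $\mathcal N_i$ to a set $T$ of exactly $m$ such draws. If $l_i=l=0$, take $T=\mathcal N_i$, so that $|T|<m$. In both cases, on $\mathcal G$,

$$A_i^2\le2^{2l(s+1)}\prod_{t\in T}\kappa_l(|X_t-X_i|). \tag{9}$$

Consider first a general controlled scheme, with $d'=d$. Replacing the distances in (9) by distances between $\boldsymbol\theta$ coordinates only increases the bound. For a draw within $h$ of $Q$, bound $W_i$ by the sum of $W(b_{lz\beta})$ over all $\beta$ and all $z$ that are within $2h$ of $Q$ in $\lambda$ and within $h_l$ of $\boldsymbol\theta_i$ in $\boldsymbol\theta$. This sum depends only on $\omega$ and $\boldsymbol\theta_i$. For fixed $\boldsymbol\theta_i$, its prior mean is at most $C2^{lk}$.

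Now sum over all choices of $i$ and $T$ in the list. Apply the joint density bound given $\omega$, integrate using (8), and then average over $\omega$. Level zero contributes at most $CN_0L_n^m$. Level $l\ge1$ contributes at most

$$CN_0\,2^{l(2s+2+k)}\,(N_0h_l^dL_n)^m\le CN_0L_n^m\,2^{l(2s+2+k-d'm)}.$$

This is summable in $l$, because $d'\ge2$ and $m\ge2s+k+2$. Summing over the $h^{-k}$ cubes gives the claim.

For independent draws, with $d'=D$, sum (9) over all $n$ draws instead. Given $\omega$, any $t$ of them have joint density at most $3^t$. Bound $W_i$ by the sum over all $\beta$ and all $z$ within $h_l$ of $X_i$, which has boundedly many terms. The same calculation then applies with $nh_l^D$ in place of $N_0h_l^d$. □

### B.5. Absorbing one wavelet

We use Kergin interpolation (Kergin, 1980; Micchelli, 1980). Let $y_0,\dots,y_t\in\mathbb R^D$ be nodes, possibly repeated, and let $f$ be of class $C^t$ near their convex hull. The polynomial

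$$\mathcal Kf(y)=\sum_{a=0}^t\int_{S_a}\nabla^af\Big(\sum_{b=0}^a\zeta_by_b\Big)[y-y_0,\dots,y-y_{a-1}]\,d\zeta,$$

where $S_a$ is the standard simplex with volume $1/a!$, has degree at most $t$. It has the same $r$-jet as $f$ at each node repeated $r+1$ times. For nodes in $[-1,1]^D$, the formula bounds its coefficients by a constant, depending on $t$ and $D$, times the largest derivative of $f$ of order at most $t$ on the convex hull.

**Lemma 4.** *Suppose $\mathcal G$ holds, $j\in\mathcal J$, and $u$ lies in a light cube. There is a function*

$$f(x)=\sum_i(\chi P_i)\left(\frac{x-z_i}{h_{l_i}}\right)$$

*with the same $r$-jet as $\phi_{ju}(\lambda)$ at every draw. The sum is over a subset of the draws with $\lambda_i\in\operatorname{supp}\phi_{ju}$. Each $P_i$ is a polynomial of degree less than $(r+1)m$, with coefficients bounded by*

$$C\,2^{jk/2}\mu_j^r\,2^{-l_i(s+1)}A_i. \tag{10}$$

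*At most $m$ terms share the same pair $(l_i,z_i)$.*

*Proof.* Put $\eta=2^{-j}$. We first group the draws in $\mathcal I$. Start from singletons, and merge two groups $G,G'$ whenever

$$\operatorname{dist}(G,G')<2\max(\eta,\operatorname{diam}G).$$

By induction, a group of size $t$ has diameter at most $4^{t-1}\eta$. A first group of size greater than $m$ would have diameter at most $4^{2m}\eta<R$, which $\mathcal G$ excludes. Every final group thus has at most $m$ members and diameter at most $4^m\eta$.

Take a final group $G$ containing a draw with $\lambda_i\in\operatorname{supp}\phi_{ju}$, and fix one such $i$. Every draw outside $G$ is at distance at least $2\max(\eta,\operatorname{diam}G)$ from $G$. For draws in $\mathcal I$ this is the stopping rule. The remaining draws are at distance at least $h-C\eta$.

Write $l=l_i$ and use the local coordinate $y=(x-z_i)/h_l$. Since $\eta/h_l\to0$, the group lies where $\chi$ is identically one, and $G\setminus\{i\}\subset\mathcal N_i$. Every draw in the support of $\chi(y)$ belongs to $\mathcal N_i\cup\{i\}$.

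For $t\in\mathcal N_i\setminus G$, choose a coordinate that attains $|X_t-X_i|$. Let $\ell_t$ be the affine function of that coordinate which equals zero at $X_t$ and one at $X_i$. In the variable $y$, its coefficients are at most $Ch_l/|X_t-X_i|$ and its slope is at most $h_l/\eta$. By the separation just established, $\ell_t\ge1/2$ on the convex hull of $G$.

Put $\Pi=\prod_{t\in\mathcal N_i\setminus G}\ell_t^{\,r+1}$. On that convex hull, the $y$-derivatives of $\phi_{ju}/\Pi$ of order $a<(r+1)m$ are at most $C2^{jk/2}(h_l/\eta)^a$. Define

$$P_i=\Pi\cdot\mathcal K(\phi_{ju}/\Pi),$$

using each point of $G$ as a node $r+1$ times. Then $\chi P_i$ has the $r$-jet of $\phi_{ju}$ on $G$, and zero $r$-jet at every other draw. The degree of $P_i$ is less than $(r+1)(|\mathcal N_i|+1)\le(r+1)m$. Its coefficients are at most

$$C2^{jk/2}\left(\frac{h_l}\eta\right)^{r+(r+1)(|G|-1)}\prod_{t\in\mathcal N_i\setminus G}\left(\frac{h_l}{|X_t-X_i|}\right)^{r+1}.$$

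Now $h_l/\eta\le\mu_j$, and $h_l/\eta\le4^mh_l/|X_t-X_i|$ for $t\in G\setminus\{i\}$. This gives (10).

Sum over all such groups. At a draw in none of them, both $f$ and $\phi_{ju}$ have zero $r$-jet. Finally, all representatives sharing $(l_i,z_i)$ lie in $\mathcal N_i\cup\{i\}$, so there are at most $m$ of them. □

### B.6. Proof of part (b)

On $\mathcal G$, for $j\in\mathcal J$ and $u$ in a light cube, define

$$S_{ju}=\sum_{i:\ \lambda_i\in\operatorname{supp}\phi_{ju}}A_i^2\,\mathrm E(W_i\mid\mathcal D).$$

Let $E_{ju}$ be the event that $\mathcal G$ holds, $u$ lies in a light cube, and

$$S_{ju}\le C_1L_n^m\,n2^{-jk}.$$

At least half of the grid points $u$ lie in light cubes, and the supports have bounded overlap. For a large constant $C_1$, Lemma 3 and Markov's inequality give

$$\sum_u\Pr(E_{ju})\ge2^{jk}/4. \tag{11}$$

Fix $j$ and $u$, and write $\phi=\phi_{ju}$. On $E_{ju}$, let $v$ increase $a_{ju}$ at unit speed and move $b$ so that $q$ changes at rate $\tau_j(\phi-f)$, with $f$ from Lemma 4. This direction is invisible. Off $E_{ju}$, put $v=0$.

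By (7) and (10), the term indexed by $i$ moves each coefficient $b_{l_iz_i\beta}$ at speed at most

$$C\tau_j\,2^{jk/2}\mu_j^r\,h^{-s}A_i/\epsilon=C(2^{jk}/n)^{1/2}A_i.$$

At most $m$ terms move the same coefficient. Consequently,

$$\mathrm E\sum_cv_c^2W(\omega_c)\le C+C\,\frac{2^{jk}}n\,\mathrm E\left(1_{E_{ju}}S_{ju}\right)\le CL_n^m. \tag{12}$$

It remains to check that $v$ changes the marginal. Let $F=\int p\phi\,d\lambda=Z^{-1}\int q\phi\,dx$. Since $\int\phi=0$ and $\int\phi^2=1$, on $E_{ju}$ we have

$$\partial_vF=\frac{\tau_j}Z\left(1-\int f\phi\,dx+F\int f\,dx\right).$$

We have $|F|\le3\|\phi\|_1\le C2^{-jk/2}$. The term of $f$ indexed by $i$ is bounded by $C2^{jk/2}\mu_j^rA_i$, and its support projects onto a set of $\boldsymbol\theta$ of measure at most $(2h)^d$. Since $\sum_iA_i\le S_{ju}$,

$$\left|\int f\phi\right|+\left|F\int f\right|\le C\mu_j^rh^dS_{ju}\le CL_n^m\mu_j^{r-k}.$$

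This tends to zero uniformly over $\mathcal J$, because $k>r$ and $\mu_j\ge\mu_*^{1/2}$. As $Z\le3/2$, we obtain $\partial_vF\ge\tau_j/3$ on $E_{ju}$.

Lemma 2 and (12) now give

$$\mathrm E\,\mathrm{Var}(F\mid\mathcal D)\ge c\,L_n^{-m}\tau_j^2\Pr(E_{ju})^2.$$

Sum over $u$, using (11) and Cauchy–Schwarz, and then over $j$:

$$\mathcal R\ge c\,L_n^{-m}\sum_{j\in\mathcal J}2^{jk}\tau_j^2\ge c\,L_n^{-m}h^{2s+d}\sum_{j\in\mathcal J}\mu_j^{k-2r}.$$

The last sum is of order $\log n$ if $k=2r$, and of order $\mu_*^{k-2r}$ if $k>2r$. In both cases the bound is $c\,L_n^{-m}\psi_n$. □

## Appendix C. Proof of Theorem 3

The sequence $2^{j(2s+k)}\sigma_j^2$ grows geometrically, since $2s+k>2$. By maximality of $J$,

$$2^{-2sJ}\le C\,2^{Jk}\sigma_J^2/n\le C\,\Phi(n,I).$$

**Part (a).** We have $\int\|\nabla_\lambda q\|\le Z\sqrt I$, because $\nabla_\lambda q$ vanishes wherever $q$ does. Fubini's theorem and integration by parts therefore justify (3). The variance bound in (6) needs only the spectral gap, and shows that coefficient $\xi\neq0$ is estimated with variance at most $2\min(1,I/|\xi|^2)/(\gamma n)$. The sum over $|\xi|\le2^J$ is at most $C\Phi/\gamma$. The squared truncation error is at most $C2^{-2sJ}\le C\Phi$.

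**Part (b).** Let $\boldsymbol\theta=(t,\pm)$ range over $\{1,\dots,M\}\times\{+,-\}$, with counting measure. Put $H=\lceil\sqrt I\rceil$ and $\tau_j=\epsilon\sigma_j/\sqrt n$. With coefficients distributed as in Section B.1, define

$$q(\lambda,t,\pm)=\frac1{2M}\Big(1+\sum_{j=0}^J\sum_u\tau_ja_{ju}\phi_{ju}(\lambda)\pm\epsilon\,T_t(\lambda)\Big),$$

$$T_t(\lambda)=b_{t0}+\sum_{l=1}^k\left(b_{tl}\cos(2\pi H\lambda_l)+b'_{tl}\sin(2\pi H\lambda_l)\right).$$

Then $Z=1$, the terms $T_t$ cancel in the marginal, and $\|p-1\|_s\le C\epsilon$. The score is bounded by $C\epsilon H$. For small $\epsilon$, therefore, $q\in\mathcal P(I)$.

Choose $M$ so large that the draws have distinct indices $t$ with probability at least $1/2$. On that event, increase $a_{ju}$ at unit speed. At each draw in the support of $\phi_{ju}$, cancel the change in value and gradient by moving the coefficients of that draw's $T_t$. Off the event, put $v=0$.

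A prescribed value $y_0$ and gradient $y$ of $T_t$ at one point require coefficients of size at most $C(|y_0|+\|y\|/H)$. The required speeds are thus at most

$$C\tau_j2^{jk/2}(1+2^j/H)/\epsilon\le C(2^{jk}/n)^{1/2}.$$

Given $\omega$, a draw has index $t$ and lies in the support of $\phi_{ju}$ with probability at most $C2^{-jk}/M$. The denominator in Lemma 2 is therefore at most $C$, and $\mathrm E\,\mathrm{Var}(a_{ju}\mid\mathcal D)\ge c$. The Bayes risk is at least $c\sum_{j\le J}2^{jk}\tau_j^2\ge c\,\Phi(n,I)$.

**Part (c).** Put

$$H=\left\lfloor\min\left(\sqrt I,\,n^{1/(2s+k)}\right)\right\rfloor,\qquad \tau=\tfrac14(H^k/n)^{1/2}\le\tfrac14.$$

Choose two nonzero functions $\chi^\sigma$, $\sigma\in\{1,-1\}$, with equal integrals and disjoint compact supports in $(0,1)^k$. Take each to be the square of a smooth function. Let $\chi_Q^\sigma$ be their rescaled copies in the cubes $Q$ of side $1/H$.

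Let $\boldsymbol\theta$ take the value $0$ and the values $(Q,\sigma,t,\pm)$, with $1\le t\le M$. Define

$$q(\lambda,0)=1-\epsilon\sum_{Q,\sigma}\chi_Q^\sigma(\lambda),\qquad q(\lambda,Q,\sigma,t,\pm)=\frac\epsilon{2M}\left(1+\sigma\tau a_Q\pm\tfrac12b_{Q\sigma t}\right)\chi_Q^\sigma(\lambda).$$

Then $Z=1$ and

$$p=1+\epsilon\tau\sum_Qa_Q\left(\chi_Q^1-\chi_Q^{-1}\right).$$

We have $\|p-1\|_s\le C\epsilon\tau H^s\le C\epsilon$. Since $\|\nabla\chi^\sigma\|^2\le C\chi^\sigma$, the Fisher information is at most $C\epsilon H^2$. Hence $q\in\mathcal P(I)$ for small $\epsilon$.

For large $M$, with probability at least $1/2$ no triple $(Q,\sigma,t)$ is drawn twice. On this event, increase $a_Q$ at unit speed. For each drawn $(Q,\sigma,t,\pm)$, move $b_{Q\sigma t}$ at speed $\mp2\sigma\tau$. Every observed function $q(\cdot,\boldsymbol\theta_i)$ is unchanged. Off the event, put $v=0$.

Given $\omega$, a draw selects a particular triple with probability at most $CH^{-k}/M$. The denominator in Lemma 2 is then at most $C(1+\tau^2nH^{-k})\le C$, so $\mathrm E\,\mathrm{Var}(a_Q\mid\mathcal D)\ge c$.

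The $H^k$ functions $\chi_Q^1-\chi_Q^{-1}$ are orthogonal, with squared norms of order $H^{-k}$. The Bayes risk is therefore at least

$$c\,\tau^2\ge c\min\left(n^{-2s/(2s+k)},\,I^{k/2}/n\right).\qquad\square$$
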